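# On the Entropy Gap of Random Maximum A-Posteriori Perturbations

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper we estimate the error of the entropy approximation defined by unary Gumbel perturbations. We show that its excess over the Shannon entropy is, up to a logarithmic factor, an integral of the slack in Shearer's inequality. The factor is a constant when nonzero conditional probabilities are bounded below, and in general it is nearly optimal. As a result, we obtain lower bounds on the error of the perturb-and-MAP estimate of the partition function in arbitrary discrete models. When every variable has bounded influence, that estimate can be asymptotically exact only if naive mean field is as well.

## 1. Introduction

Probabilistic models of images, sentences and molecules are often far easier to maximize than to sum. Hazan & Jaakkola (2012) turned this difference into a method of inference. If every label of every variable receives an independent Gumbel perturbation, the expected maximum a-posteriori (MAP) value is an upper bound on the log-partition function. They closed their paper by observing that the conjugate dual of this bound is a new approximation to the entropy.

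This approximation is never below the Shannon entropy, and it is exact for independent variables. It is less clear what kind of dependence makes it fail. Consider $n$ random bits constrained to be equal, and $n$ random bits constrained to have even parity. In both models any group of variables shares exactly one bit with the rest. Yet the error has order $\sqrt n$ in the first model and order one in the second.

The main result of our work is that the order of the error can be read from the entropies of random subsets of the variables. Let $S_t$ contain each variable independently with probability $t$. Shearer's inequality states that $t^{-1}E[H(y_{S_t})]\ge H(y)$. We show that the error is comparable to

$$\int_0^1\Big(\frac{E[H(y_{S_t})]}{t}-H(y)\Big)\frac{dt}{\sqrt t}.$$

The comparison holds up to a logarithm for every distribution. It holds up to constants independent of $n$ for binary linear codes and for Markov random fields with bounded degrees, label sets and potentials.

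We first define the entropy gap and derive the max-statistics that we need for a single variable. We then prove the upper and lower bounds. Finally, we apply them to the partition function and work out examples.

## 2. Background

Throughout, $Y=Y_1\times\cdots\times Y_n$ is finite and $N=\sum_i|Y_i|$. A potential $\phi$ has partition function $Z=\sum_y e^{\phi(y)}$ and Gibbs distribution $e^\phi/Z$. The value $\phi(y)=-\infty$ excludes an assignment. Let $\gamma_i(y_i)$ be i.i.d. zero-mean Gumbel variables and write $\gamma(y)=\sum_i\gamma_i(y_i)$. The bound of Hazan & Jaakkola (2012) is

$$\log Z\le U(\phi):=E\big[\max_y\{\phi(y)+\gamma(y)\}\big].$$

For a distribution $p$ on $Y$, the dual entropy and the *entropy gap* are

$$H_\gamma(p)=\inf_{\phi\in\mathbb R^Y}\{U(\phi)-E_p[\phi]\},\qquad \Delta(p)=H_\gamma(p)-H(p).\tag{1}$$

Thus $\Delta(p)$ is the increase in the optimal loss when $U$ replaces $\log Z$ in fitting an unrestricted model to $p$.

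We also use the standard transport form

$$H_\gamma(p)=\sup\{E[\gamma(y)]:\ y\sim p\text{ coupled with }\gamma\}.\tag{2}$$

To verify it, call the right side $W(p)$. It is concave because couplings can be mixed. It is continuous because changing $y$ with probability $\eta$ changes $E[\gamma(y)]$ by $O(\sqrt\eta)$. Moreover $U(\phi)=\max_p\{E_p[\phi]+W(p)\}$, so concave duality gives (2).

We write $h^2(q,\pi)=\sum_a(\sqrt{q_a}-\sqrt{\pi_a})^2$ for the squared Hellinger distance. It is convex and at most $KL(q\|\pi)$, and the total variation distance is at most $h$. For random tuples $q=(q_1,\dots,q_n)$ and $\pi=(\pi_1,\dots,\pi_n)$ of distributions on $Y_1,\dots,Y_n$, we use the metric

$$d(q,\pi)=\Big(\sum_iE[h^2(q_i,\pi_i)]\Big)^{1/2}.$$

Finally, we need the Donsker–Varadhan inequality in the following form. If $E[e^{f(A,B)}]\le1$ when $A$ and $B$ are drawn independently from their marginals, then $E[f(A,B)]\le I(A;B)$ under their joint law.

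## 3. Max-Statistics

In this section there is one variable, and $q,\pi$ are distributions on its labels. Let $c$ be the Euler constant, so that $X_a=e^{-\gamma(a)-c}$ are independent standard exponentials. Define

$$\xi(\pi)=\max_a\{\gamma(a)+\log\pi_a\}.$$

The maximizer $A=\arg\min_aX_a/\pi_a$ has law $\pi$. It is independent of $X_A/\pi_A$, which is standard exponential. In particular $E[\xi(\pi)]=0$.

Our upper bound rests on the fact that nearby distributions have nearby maxima.

**Lemma 1.** *For $0\le\lambda\le1$,*

$$E\big[e^{\lambda(\xi(q)-\xi(\pi))}\big]\le1+\lambda^2KL(q\|\pi).$$

**Proof:** We may assume that the divergence is finite and discard labels with $\pi_a=0$. Put $R=\xi(q)-\xi(\pi)$ and $\ell_a=\log(q_a/\pi_a)$. For $x>0$ let $w_a=\max\{q_a,e^x\pi_a\}$. If $R>x$, the label maximizing $w_a/X_a$ satisfies $\ell_a>x$. This label has law proportional to $w$, and $\sum_aw_a\ge e^x$. Together with the symmetric argument, this gives

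$$P[R>x]\le e^{-x}\sum_{\ell_a>x}q_a,\qquad P[R<-x]\le e^{-x}\sum_{\ell_a<-x}\pi_a.$$

The quantity $e^{\lambda R}-1-\lambda R$ is at most $\lambda^2(e^R-1-R)$ for $R\ge0$, and at most $\lambda^2R^2/2$ for $R<0$. Since $E[R]=0$,

$$E[e^{\lambda R}]-1\le\lambda^2\Big(\sum_{\ell_a>0}q_a\int_0^{\ell_a}(1-e^{-x})\,dx+\sum_{\ell_a<0}\pi_a\int_0^{|\ell_a|}xe^{-x}dx\Big).$$

Each summand equals $q_a\ell_a-q_a+\pi_a$, and these add up to $KL(q\|\pi)$. □

For the lower bound we need a bounded score that detects whether a label was selected using $q$ or using $\pi$. Let $z_a=q_a/(q_a+X_a)$.

**Lemma 2.** *With $A=\arg\min_aX_a/\pi_a$,*

$$\tfrac1{27}h^2(q,\pi)\le E\big[\max_az_a-z_A\big]\le h^2(q,\pi).$$

**Proof:** Write $z_a=\int_0^\infty e^{-\theta}e^{-\theta X_a/q_a}d\theta$, where the integrand vanishes if $q_a=0$. For fixed $\theta>0$, summing over labels with $q_a+\pi_a>0$,

$$E\big[\max_ae^{-\theta X_a/q_a}-e^{-\theta X_A/q_A}\big]=\frac1{1+\theta}-\sum_a\frac{q_a\pi_a}{q_a+\theta\pi_a}=\frac{\theta}{(1+\theta)^2}\sum_a\frac{(q_a-\pi_a)^2}{q_a+\theta\pi_a}.$$

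The ratio $(\sqrt{q_a}+\sqrt{\pi_a})^2/(q_a+\theta\pi_a)$ lies between $1/(1+\theta)$ and $(1+\theta)/\theta$. Hence the last expression lies between $\theta(1+\theta)^{-3}h^2(q,\pi)$ and $h^2(q,\pi)$. Now integrate against $e^{-\theta}$. The density $\theta e^{-\theta}$ has mean $2$, so Jensen's inequality gives the constant $1/27$. □

Next we deform the perturbations so that they carry a weak signal about $q$. For $0\le s\le1/4$, let $X_a^s>0$ solve

$$X_a=X_a^s+s\,\frac{q_aX_a^s}{q_a+X_a^s},\tag{3}$$

and set $\gamma^{s,q}(a)=-\log X_a^s-c$. A dot denotes the derivative in $s$, and $m_s(q)=E[\max_a\dot\gamma^{s,q}(a)]$.

**Lemma 3.** *We have $0\le\dot\gamma^{s,q}\le1$, and the following hold.*

*(a) If $A^s$ maximizes $\gamma^{s,q}(a)+\log\pi_a$, then $E[\dot\gamma^{s,q}(A^s)]\le m_s(q)-\frac1{75}h^2(q,\pi)$.*

*(b) $E[\max_a\{\gamma^{s,q}(a)+\log\pi_a\}]\ge\int_0^sm_r(q)\,dr-2s\,h^2(q,\pi)$.*

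*(c) The KL divergence between the laws of $\gamma^{s,q}$ and $\gamma^{s,\pi}$ is at most $s^2h^2(q,\pi)$.*

**Proof:** Let $z_a^s=q_a/(q_a+X_a^s)$. Differentiating (3) gives $\dot\gamma^{s,q}(a)=v(z_a^s)$, where $v(z)=z/(1+sz^2)$. On $[0,1]$ we have $0\le v\le1$ and $12/25\le v'\le1$. Also by (3), the variables $X_a^s$ are independent, with hazard rates $1+sq_a^2/(q_a+x)^2$.

(a) The hazard rate of $X_a^s$ is at least one, and its survival function is at least $e^{-x-sq_a}$. Thus the joint density of $X^s$ is at least $e^{-s}$ times that of $X$. The quantity $\max_az_a^s-z_{A^s}^s$ is the same nonnegative function of $X^s$ as $\max_az_a-z_A$ is of $X$. By Lemma 2,

$$m_s(q)-E[\dot\gamma^{s,q}(A^s)]\ge\tfrac{12}{25}\cdot e^{-1/4}\cdot\tfrac1{27}h^2(q,\pi)\ge\tfrac1{75}h^2(q,\pi).$$

(b) Equation (3) gives $z_a=z_a^r/(1+rz_a^r(1-z_a^r))$. The derivative of this expression in $z_a^r$ is at least $1/2$. Thus $\dot\gamma^{r,q}(a)$ is an increasing 2-Lipschitz function of $z_a$, the same function for all $a$. Lemma 2 gives $E[\dot\gamma^{r,q}(A)]\ge m_r(q)-2h^2(q,\pi)$ for the undeformed maximizer $A$. Bound the maximum from below by its value at $A$, integrate over $r\in[0,s]$, and use $E[\xi(\pi)]=0$.

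(c) Consider two laws with hazard rates $f,g\ge1$, and let $\bar F$ be the survival function of the first. Their divergence is

$$\int_0^\infty\bar F\,\big(f\log(f/g)-f+g\big)\,dx\le\frac12\int_0^\infty(f-g)^2dx.$$

The derivative of $q_a^2/(q_a+x)^2$ with respect to $\sqrt{q_a}$ has squared $L^2(dx)$ norm

$$\int_0^\infty\frac{16q_a^3x^2}{(q_a+x)^6}\,dx=\frac8{15}.$$

Hence label $a$ contributes at most $s^2(\sqrt{q_a}-\sqrt{\pi_a})^2$ to the divergence. □

## 4. Low Dimensional Perturbations

We return to $n$ variables $y\sim p$. Let $\tau_1,\dots,\tau_n$ be independent uniform variables on $[0,1]$, independent of $y$, and let $S_t=\{i:\tau_i\le t\}$. Entropies and mutual informations indexed by random sets are computed for fixed sets and then averaged. The slack in Shearer's inequality and its integral are

$$D(t)=\frac{E[H(y_{S_t})]}t-H(p),\qquad K(p)=\int_0^1D(r^2)\,dr.$$

Let $q_i^t$ be the conditional distribution of $y_i$ given $\{y_j:j<i,\ j\in S_t\}$. Write $q_i=q_i^1=p(\cdot\,|\,y_{<i})$. The pair $(y,q_i^t)$ is independent of $\tau_i$, so the chain rule gives $E[H(y_{S_t})]=t\sum_iE[H(q_i^t)]$. Consequently, for $t'\le t$,

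$$D(t)=\sum_iE[KL(q_i\|q_i^t)],\qquad D(t')-D(t)=\sum_iE[KL(q_i^t\|q_i^{t'})].\tag{4}$$

Thus $D$ decreases from the total correlation $D(0)=\sum_iH(y_i)-H(p)$ to $D(1)=0$. Replacing the divergence by the squared Hellinger distance gives the smaller quantity

$$K_h(p)=\int_0^1d^2(q,q^{r^2})\,dr.$$

**Theorem 1.** *For every distribution $p$ on a finite product space,*

$$10^{-7}K_h(p)\le\Delta(p)\le9K(p).\tag{5}$$

*Moreover, let $b$ be the smallest nonzero conditional probability of the form $p(y_i|y_S)$, and let $\Lambda(p)=\min\{2+\log(1/b),\ 4\log(2eN/K(p))\}$. Then*

$$10^{-7}\,\frac{K(p)}{\Lambda(p)}\le\Delta(p)\le9K(p).\tag{6}$$

The constants in (5) do not depend on the label sets. The theorem therefore applies equally to perturbations of disjoint blocks of variables. We prove it in the next three subsections.

### 4.1. Upper Bounds on the Entropy Gap

Intuitively, $\gamma_i(y_i)$ is at most the log-loss of a predictor of $y_i$, plus the value of $\xi$ at that predictor. The second term has mean zero for a fixed predictor. We refine the predictor gradually, and at each step we pay for the information that it acquires about the perturbations.

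**Proof of the upper bound:** Fix a coupling in (2) and denote its value by $w$. Take $\tau$ independent of $(y,\gamma)$. For $\beta\in[1/4,3/4]$ let $T=\{i:\tau_i>1-\beta\}$, so that

$$\beta w=E\Big[\sum_{i\in T}\gamma_i(y_i)\Big].$$

Redraw $y_{T^c}$ from $p(\cdot\,|\,y_T)$ using fresh randomness. This leaves the right side unchanged. Afterwards $y$ still has law $p$, and each of $y$ and $\gamma$ is independent of $\tau$. In addition, $\gamma$ and $y_{T^c}$ are independent given $(\tau,y_T)$.

Let $\xi_i$ be the function $\xi$ built from $\gamma_i$, and put $g(t)=E[\sum_{i\in T}\xi_i(q_i^t)]$. As $t\to0$, the predictor $q_i^t$ almost surely becomes the fixed marginal of $y_i$. It takes finitely many values, so $g(t)\to0$ by dominated convergence.

For $k\ge1$ put $t_k=4^{-k}$, $D_k=D(t_k)$ and $\lambda_k=2^{1-k}$. Since $\gamma_i(y_i)\le\xi_i(q_i^t)-\log q_i^t(y_i)$,

$$\beta w\le\beta\,(H(p)+D_1)+g(t_1).\tag{7}$$

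Condition on $\tau$ and consider the following function of $\gamma$ and $y_{S_{t_k}}$:

$$f=\sum_{i\in T}\Big(\lambda_k\big(\xi_i(q_i^{t_k})-\xi_i(q_i^{t_{k+1}})\big)-\lambda_k^2KL(q_i^{t_k}\|q_i^{t_{k+1}})\Big).$$

When its two arguments are drawn independently, Lemma 1 gives $E[e^f]\le1$. The sets $S_{t_k}$ and $T$ are disjoint, so Donsker–Varadhan and data processing give

$$E[f]\le I(\gamma;y_{S_{t_k}})\le I(y_T;y_{S_{t_k}}).$$

Write $J_\beta(t)=E[I(y_T;y_{S_t})]$. Averaging over $\tau$ and using (4),

$$g(t_k)-g(t_{k+1})\le J_\beta(t_k)/\lambda_k+\beta\lambda_k(D_{k+1}-D_k).\tag{8}$$

For $t\le1/4$, the sets $S_t$, $T$ and $S_t\cup T$ include indices independently with probabilities $t$, $\beta$ and $\beta+t$, respectively. Hence

$$J_\beta(t)=tD(t)+\beta D(\beta)-(\beta+t)D(\beta+t)\le tD(t)+\beta\big(D(\beta)-D(\beta+t)\big).$$

The average of $J_\beta(t)/\beta$ over $\beta\in[1/4,3/4]$ is therefore at most

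$$(2\log3)\,tD(t)+2tD(1/4)\le5tD(t).$$

Sum (8) over $k$, substitute in (7), divide by $\beta$ and average over $\beta$. This gives

$$w-H(p)\le D_1+\sum_{k\ge1}2^{1-k}(D_{k+1}-D_k)+\frac52\sum_{k\ge1}2^{-k}D_k\le\frac92\sum_{k\ge1}2^{-k}D_k.$$

By monotonicity, $2^{-k}D_k\le2\int_{2^{-k-1}}^{2^{-k}}D(r^2)\,dr$. Thus $w-H(p)\le9K(p)$. □

### 4.2. Lower Bounds on the Entropy Gap

The lower bound passes through the cost of describing the random tuple $q=(q_1,\dots,q_n)$. For $r>0$ let

$$\Psi(r)=\inf_V\Big\{\frac{I(y;V)}{r^2}+d^2(q,V)\Big\},$$

where $V$ ranges over random tuples of distributions, jointly distributed with $y$. The function $\Psi$ is nonincreasing and at most $2n$.

**Theorem 2.** *For every $p$,*

$$\int_0^1\Psi(r)\,dr\le720000\,\Delta(p).$$

The idea is to hide $q$ in the perturbations at a small strength $s$. The MAP value then grows more slowly than it could, unless the solver can estimate $q$. On the other hand, clamping the variables one at a time still recovers the entropy, less the information that the perturbations leak. The first effect is of order $s$ and the second of order $s^2$.

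**Proof:** Fix $\phi\in\mathbb R^Y$ and take $\gamma$ independent of $y$. Let $\Gamma_i^s=\gamma_i^{s,q_i}$ be the deformation of $\gamma_i$ from Section 3. Define

$$M(s)=\max_x\Big\{\phi(x)+\sum_i\Gamma_i^s(x_i)\Big\},\qquad\mu(s)=\sum_i\int_0^sE[m_r(q_i)]\,dr.$$

*Step 1: growth of the MAP value.* Let

$$\pi_i^s(a)\propto\exp\max_{x:\,x_i=a}\Big\{\phi(x)+\sum_{j\ne i}\Gamma_j^s(x_j)\Big\}.$$

The function $M$ is $n$-Lipschitz. For each $s$ the maximizer $x^*$ is almost surely unique, and then $M'(s)=\sum_i\dot\Gamma_i^s(x_i^*)$. The label $x_i^*$ maximizes $\Gamma_i^s(a)+\log\pi_i^s(a)$. Given $y$, the distribution $\pi_i^s$ is independent of $\gamma_i$. Lemma 3(a) therefore gives

$$E[M(s)]\le U(\phi)+\mu(s)-\frac1{75}\int_0^sd^2(q,\pi^r)\,dr.\tag{9}$$

*Step 2: clamping.* Fix $s\le1/4$ and put

$$G_i(x_{\le i})=\max_{x_{>i}}\Big\{\phi(x)+\sum_{j>i}\Gamma_j^s(x_j)\Big\},\qquad\sigma_i(a)\propto\exp G_i(y_{<i},a).$$

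Then $G_0=M(s)$, $G_n(y)=\phi(y)$, and

$$G_{i-1}(y_{<i})-G_i(y_{\le i})=\max_a\{\Gamma_i^s(a)+\log\sigma_i(a)\}-\log\sigma_i(y_i).$$

Given $y$, the distribution $\sigma_i$ is independent of $\gamma_i$, so Lemma 3(b) applies to the first term. For the second, let $u_i$ be the law of $y_i$ given $(y_{<i},\Gamma^s)$. Since $\sigma_i$ is a function of these variables,

$$-E[\log\sigma_i(y_i)]=H(y_i|y_{<i},\Gamma^s)+E[KL(u_i\|\sigma_i)].$$

The loss in Lemma 3(b) satisfies

$$2s\,h^2(q_i,\sigma_i)\le h^2(u_i,q_i)+h^2(u_i,\sigma_i)\le KL(u_i\|q_i)+KL(u_i\|\sigma_i).$$

The divergences involving $\sigma_i$ cancel. By the chain rule, $\sum_iE[KL(u_i\|q_i)]=I(y;\Gamma^s)$ and $\sum_iH(y_i|y_{<i},\Gamma^s)=H(p)-I(y;\Gamma^s)$. Summing over $i$ yields

$$E[M(s)]\ge E_p[\phi]+H(p)+\mu(s)-2I(y;\Gamma^s).\tag{10}$$

*Step 3: leaked information.* Take any $V$ in the definition of $\Psi$, and make it independent of $\Gamma^r$ given $y$. Then $I(y;\Gamma^r)\le I(y;V)+I(y;\Gamma^r|V)$. The last term is at most the expected divergence between the law of $\Gamma^r$ given $y$ and any reference law determined by $V$. Choose the product of the laws of $\gamma_i^{r,V_i}$. Lemma 3(c) bounds the expected divergence by $r^2d^2(q,V)$, and hence

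$$I(y;\Gamma^r)\le r^2\Psi(r).\tag{11}$$

The tuple $\pi^r$ is a function of $\Gamma^r$. Using it as $V$ gives $\Psi(2r)\le\Psi(r)/4+d^2(q,\pi^r)$, so

$$\int_0^sd^2(q,\pi^r)\,dr\ge\frac12\int_0^{2s}\Psi-\frac14\int_0^s\Psi\ge\frac14\int_0^s\Psi.$$

Since $\Psi$ is nonincreasing, (11) also gives $I(y;\Gamma^s)\le s\int_0^s\Psi$. Comparing (9) with (10),

$$U(\phi)-E_p[\phi]-H(p)\ge\Big(\frac1{300}-2s\Big)\int_0^s\Psi.$$

Take $s=1/1200$, use $\int_0^s\Psi\ge s\int_0^1\Psi$, and take the infimum over $\phi$. □

It remains to show that a random subset of the variables predicts $q$ about as well as any description of the corresponding cost.

**Lemma 4.** *For $0<r\le1$, we have $d^2(q,q^{r^2})\le8\Psi(r)$.*

**Proof:** Put $t=r^2$, fix $V$, and take $\tau$ independent of $(y,V)$. Write $I=I(y;V)$. Let $u_i$ and $u_i^t$ be defined like $q_i$ and $q_i^t$, with additional conditioning on $V$. The chain rule gives

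$$\sum_iE[KL(u_i\|q_i)]=I,\qquad t\sum_iE[KL(u_i^t\|q_i^t)]=E[I(y_{S_t};V)]\le I.$$

The distribution $u_i^t$ is a conditional expectation of $u_i$, given variables that include $V$. By convexity of $h^2$,

$$d(u^t,V)\le d(u,V)\le\sqrt I+d(q,V).\tag{12}$$

Therefore

$$d(q,q^t)\le d(q,V)+d(V,u^t)+d(u^t,q^t)\le2d(q,V)+2\sqrt{I/t}.$$

Square this inequality and take the infimum over $V$. □

Theorem 2 and Lemma 4 prove the lower bound in (5).

### 4.3. Comparing the Bounds

The next lemma gives (6) and completes the proof of Theorem 1.

**Lemma 5.** *For every $p$, we have $K(p)\le\Lambda(p)K_h(p)$.*

**Proof:** We use the standard inequality

$$x\log x-x+1\le(2+\log^+x)(\sqrt x-1)^2.$$

To check it, put $x=w^2$ and subtract the left side from the right. The difference and its derivative vanish at $w=1$. For $w\le1$ the derivative is $4(w-1-w\log w)\le0$. For $w\ge1$ the second derivative is $6-4/w-2/w^2\ge0$.

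In $KL(q_i\|q_i^t)$, a label with $q_i^t(a)>0$ contributes $q_i^t(a)(x\log x-x+1)$, where $x=q_i(a)/q_i^t(a)\le1/b$. Thus $K\le(2+\log(1/b))K_h$.

For the other bound, assume $K>0$ and let $\eta=(K/2N)^2$. Since $K\le D(0)\le N$, we have $\eta\le1/4$. Labels with $q_i^t(a)\ge\eta$ are treated as above. For the others, $x$ has mean one given $q_i^t$, so their conditional expected contribution is at most

$$q_i^t(a)\log(1/q_i^t(a))\le\eta\log(1/\eta)\le\sqrt\eta.$$

Hence $K\le(2+\log(1/\eta))K_h+K/2$, which rearranges to $K\le4\log(2eN/K)K_h$. □

## 5. The Partition Function

In the following $p$ is the Gibbs distribution of $\phi$, and $\varepsilon=U(\phi)-\log Z$ is the error of the bound. Let $\hat p$ be the law of the perturbed MAP assignment.

**Corollary 1.** *For every potential $\phi$,*

$$10^{-7}\frac{K(p)}{\Lambda(p)}\le\varepsilon\le\max_\nu\{9K(\nu)-KL(\nu\|p)\},$$

$$10^{-7}\frac{K(\hat p)}{\Lambda(\hat p)}\le\varepsilon+KL(\hat p\|p)\le9K(\hat p).$$

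**Proof:** By (2), $U(\phi)=\max_\nu\{E_\nu[\phi]+H_\gamma(\nu)\}$, and the maximum is attained at $\hat p$. Subtracting $\log Z$,

$$\varepsilon=\max_\nu\{\Delta(\nu)-KL(\nu\|p)\}=\Delta(\hat p)-KL(\hat p\|p).\tag{13}$$

In particular $\varepsilon\ge\Delta(p)$. Now apply Theorem 1. □

The integral $K$ yields a simple criterion in terms of the largest mutual information across a cut, $I^*=\max_SI(y_S;y_{S^c})$.

**Corollary 2.** *For every $p$,*

$$10^{-7}\frac{I^*}{3\Lambda(p)}\le\Delta(p)\le18\sqrt{I^*D(0)}.$$

*For a sequence of models with bounded label sets, $\Delta(p)=o(n)$ if and only if $I^*=o(n)$.*

**Proof:** By the definition of $D$,

$$E[I(y_{S_t};y_{S_t^c})]=tD(t)+(1-t)D(1-t).$$

Thus $D(r^2)\le\min\{D(0),I^*/r^2\}$, and integration gives $K\le2\sqrt{I^*D(0)}$.

The function $S\mapsto I(y_S;y_{S^c})$ is nonnegative, symmetric and submodular. The mean of such a function over all subsets is at least half its maximum (Feige et al., 2011). Hence $D(1/2)\ge I^*/2$, and $K\ge D(1/2)/\sqrt2\ge I^*/3$. The displayed bounds now follow from (6).

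For bounded label sets, $D(0)=O(n)$. Also, $\Lambda(p)$ stays bounded along any subsequence on which $I^*/n$ is bounded below. This proves the equivalence. □

We next compare with the naive mean field bound $L(\phi)=\max_\nu\{E_\nu[\phi]+H(\nu)\}$, where $\nu$ ranges over product distributions.

**Corollary 3.** *Suppose that changing one variable changes $\phi$ by at most $B$. Then, for a universal constant $C$,*

$$0\le\log Z-L(\phi)\le C\big(\varepsilon+B\sqrt{n\varepsilon}\big).$$

**Proof:** The first inequality is the Gibbs variational principle. For the second, fix $V$ and use the notation of Lemma 4. Inequality (12) also holds for $t=0$, where $u_i^0$ is the law of $y_i$ given $V$. It implies $d^2(u,u^0)\le8(I+d^2(q,V))$.

Given $V$, draw $(y_i,y_i')$ successively from a maximal coupling of $u_i$ and $u_i^0$, as in Marton (1986). Then $y'$ has the product law $\prod_iu_i^0$ given $V$. The expected number of disagreements is at most $\sqrt n\,d(u,u^0)$. Since $H(y|V)\le\sum_iH(y_i|V)$,

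$$\log Z=E[\phi(y)]+H(y|V)+I\le L(\phi)+I+B\sqrt n\,d(u,u^0).$$

Optimizing over $V$ gives $\log Z-L(\phi)\le\Psi(1)+B\sqrt{8n\Psi(1)}$. By Theorem 2 and (13), $\Psi(1)\le720000\,\varepsilon$. □

For fixed $B$, it follows that $U-\log Z=o(n)$ exactly when $U-L=o(n)$. The second condition does not involve the partition function.

## 6. Examples

Here $\asymp$ denotes equality up to universal constant factors.

**Linear codes.** Let $\phi$ be zero on a binary linear code $\mathcal C$ and $-\infty$ elsewhere. Translation by a codeword preserves the law of the perturbations, so $\hat p=p$ and $\varepsilon=\Delta(p)$. Every conditional probability is $0$, $1/2$ or $1$. Writing $\mathrm{rk}(S)$ for the dimension of the projection of $\mathcal C$ onto $S$, Theorem 1 gives

$$E\big[\max_{y\in\mathcal C}\gamma(y)\big]-\log|\mathcal C|\ \asymp\ \int_0^1\Big(\frac{E[\mathrm{rk}(S_{r^2})]}{r^2}-\dim\mathcal C\Big)dr.$$

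For $n\ge2$ equal bits, $E[\mathrm{rk}(S_t)]=1-(1-t)^n$ and the error has order $\sqrt n$. For one parity constraint, $E[\mathrm{rk}(S_t)]=tn-t^n$ and the error has order one. These models attain the upper and lower bounds of Corollary 2, respectively, up to constants.

**Spin glasses.** Let $\phi(y)=\sum_i\theta_iy_i+\sum_{(i,j)}\theta_{ij}y_iy_j$ on a square grid, with $y_i\in\{-1,1\}$ and all parameters in $[-B,B]$. Then $\varepsilon\ge c_B\sum_{(i,j)}\theta_{ij}^2$, where $c_B>0$ depends only on $B$.

To see this, order one color class of the grid last. Let $i$ belong to it and let $j$ be a neighbor. With probability $1-t$ we have $j\notin S_t$, and the $i$-th term of $D(t)$ in (4) is then at least $I(y_i;y_j\,|\,\{y_k\}_{k<i,\,k\ne j})$. All conditional probabilities of unobserved spins are bounded below in terms of $B$, and flipping $y_j$ shifts the log-odds of $q_i$ by $4|\theta_{ij}|$. By Pinsker's inequality this information is at least a $B$-dependent multiple of $\theta_{ij}^2$. Average over the neighbors, sum over $i$, and apply Corollary 1.

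**Large label sets.** Let $n=2$, and let $y_1=y_2$ be uniform on $k$ labels. Then $D(t)=(1-t)\log k$, so $K\asymp\Lambda\asymp\log k$. For $0<\lambda<1$ we have $E[e^{\lambda\gamma_i(a)}]\le1/(1-\lambda)$, and therefore

$$H_\gamma(p)\le E\big[\max_a\{\gamma_1(a)+\gamma_2(a)\}\big]\le\frac1\lambda\log\frac k{(1-\lambda)^2}.$$

For large $k$, the choice $\lambda=1-1/\log k$ gives $\Delta(p)=O(\log\log k)$. Thus the factor $\Lambda$ in (6) cannot be replaced by $o(\Lambda/\log\Lambda)$.

## 7. Related Work

The bound $U$ and the proposal to use its conjugate as an entropy are due to Hazan & Jaakkola (2012), following the perturbation models of Papandreou & Yuille (2011). Maji et al. (2014) showed that the expected perturbation at the maximizer bounds the entropy. The form (2) is known in discrete choice theory (Galichon & Salanié, 2022). The identity $\varepsilon+KL(\hat p\|p)=\Delta(\hat p)$ is due to Balog et al. (2017). It relates three errors to each other, and Theorem 1 estimates their size.

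For sets of binary vectors, Barvinok & Samorodnitsky (2007) gave worst-case relations between the cardinality and the expected maximum under logistic weights. Shpakova & Bach (2016) compared $U$ with the L-field bound for supermodular potentials. Augeri (2019) proved a transport inequality on the cube that amounts to $\Delta\ge0$, and used it to obtain sufficient conditions for the accuracy of mean field. Theorem 1 is a two-sided estimate of the deficit in that inequality. For its Gaussian counterpart, lower bounds on the deficit appear in Mikulincer (2019).

The closest techniques come from recent work on majorizing measures. Liu (2025) expressed the Gaussian analogue of (2) as a rate-distortion integral, and Liu & Zadik (2026) treated Bernoulli processes. These results determine the transport value up to a constant factor. Such an estimate does not determine the order of $H_\gamma-H$, whose two terms may both be of order $n$ while their difference is bounded.

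We borrow from this work. Differentiating a maximum along a planted signal to obtain an estimation error is the method of Zadik (2026). Pathak & Zhivotovskiy (2026) extended it under a quadratic bound on the divergence, and Liu & Zadik (2026) used leave-one-coordinate-out estimators. Steps 1 and 3 of Theorem 2 follow this pattern. The deformation (3), the choice of the sequential conditionals as the signal, and Step 2 are what let us subtract the entropy with coefficient exactly one.

Chaining with mutual information is due to Asadi et al. (2018). Clamping was applied to $U$ by Hazan et al. (2013), and conditioning on a random subset is the device of correlation rounding (Raghavendra & Tan, 2012). Shearer's inequality appears in Chung et al. (1986). A differently weighted sum of its slacks is the neural complexity of Tononi et al. (1994).

## 8. Discussion

We showed that the entropy gap of unary Gumbel perturbations is governed by the average entropies of subsets of the variables. The weight $t^{-1/2}$ identifies the expensive kind of dependence: global structure that a few variables reveal and that affects many others. Constraints that become visible only when nearly all variables are known cost much less.

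The constant in the lower bound is far too small for numerical use, and a factor $\log\Lambda$ separates (6) from the last example. For the partition function, the upper bound cannot be stated in terms of $K(p)$ alone. If $p$ puts mass $n^{-2}$ on a binary distribution with a linear gap and the rest on one point, then $K(p)\to0$, while (13) shows that $\varepsilon$ is linear in $n$. Finally, our theorem covers perturbations of disjoint blocks. Finding the corresponding formula for overlapping blocks remains open.
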